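# Optimal start times with general time windows and convex traveling time costs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of determining the start times of services on a fixed vehicle route, where the time window and traveling time costs are non-negative, lower semicontinuous and piecewise linear. Hashimoto, Ibaraki, Imahori and Yagiura showed that dynamic programming solves it with polynomially many arithmetic operations if the traveling time costs are convex. We give a shorter proof, with the same assumptions and the same time bound. Their algorithm splits a function into convex parts, convolves each part and builds a lower envelope. We replace these stages by one loop, the classical merging of slopes with one extra move that goes backward. Time window costs may be non-convex, discontinuous and infinite.

*Keywords:* Dynamic programming; General time windows; Flexible traveling time; Infimal convolution; Vehicle routing problem

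## 1. Introduction

The *optimal start time problem* (OSTP) asks when a vehicle should serve each customer of a given route, if both the start times and the differences between consecutive start times incur costs. It must be solved whenever a route is evaluated in vehicle routing with soft time constraints. Dynamic programming algorithms for non-convex costs were given by Ibaraki et al. [8] for routing and by Sourd [10] for scheduling. See [7,11] for surveys.

Hashimoto et al. [6] studied OSTP with non-negative, lower semicontinuous, piecewise linear costs. They proved that it is NP-hard, and that it is solvable in pseudo-polynomial time if the breakpoints are integers. Their main result is that it is solvable in $O(N\Delta)$ time if the traveling time costs are convex. Here $N$ is the number of stops, and $\Delta$, defined in (2), is at most quadratic in the input size.

The difficult step is the infimal convolution of a non-convex function with a convex one. The proof in [6] first treats two convex functions, and applies the result to each convex part of the non-convex function. It then shows that the resulting functions cross in a fixed order, and designs and analyzes a procedure for their lower envelope. Decompositions and envelopes also underlie the convolution algorithms of Bouillard et al. [2] and of Felzenszwalb and Huttenlocher [3]. Kolmogorov et al. [9] give a direct scan for the case in which one function is continuous and the other is $w|t|$.

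In this paper, we compute the convolution by a single loop with three moves. Two of them form the classical merging of two convex polygonal curves by slope. The third shortens the output while moving backward on the convex curve. No partial convolutions are formed, so we need no separate theorem for convex functions, no ordering theorem and no envelope procedure. Correctness holds because a certain curve only moves down. The size and time bounds both follow from the order in which the moves can occur.

The dynamic programming recursion, and the idea of counting linear pieces and convex parts together, are taken from [6]. Following a convex curve back and forth to match slopes is familiar from the convolution of Guibas et al. [5], and charging deletions from a stack to insertions is standard. Our contribution is the third move and its analysis, of which we know no earlier account.

## 2. Problem

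A vehicle leaves the depot at time $s_0=0$ and makes stops $1,\dots,N$, the last being its return to the depot. (In [6], $N=n_k+1$.) Each stop $h$ has a time window cost function $p_h$ and a traveling time cost function $q_h$. OSTP is the problem

$$\text{minimize}\quad \sum_{h=1}^{N}\bigl(p_h(s_h)+q_h(s_h-s_{h-1})\bigr). \tag{1}$$

As in [6], every cost function maps $\mathbb R$ to $[0,+\infty]$, equals $+\infty$ for $t<0$, and is lower semicontinuous and piecewise linear. Its pieces are given as a sorted list. A piece may be a single point, and may have the value $+\infty$. We exclude the trivial case in which some function is $+\infty$ everywhere. Arithmetic operations and comparisons take unit time, also as in [6].

Let $\delta(g)$ be the number of pieces of $g$. Let $\widehat\delta(g)$ be the number of its *convex intervals*, i.e., maximal intervals on which it is finite and convex. We put

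$$\Delta_p=\sum_h\delta(p_h),\quad \widehat\Delta_p=\sum_h\widehat\delta(p_h),\quad \Delta_q=\sum_h\delta(q_h),\quad \Delta=\Delta_p+\widehat\Delta_p\Delta_q. \tag{2}$$

Let $B$ be the maximum of 1 and all breakpoints. Being non-negative and lower semicontinuous, every cost function is non-decreasing on $[B,+\infty)$. In a solution of finite cost, shorten to $B$ each traveling time that exceeds $B$. A start time that changes becomes smaller but remains at least $B$, so the cost does not increase. We therefore set $q_h(t)=+\infty$ for $t>B$. All solutions of finite cost then lie in $[0,NB]^N$, and the minimum is attained by lower semicontinuity.

## 3. Optimal start times of services

Let $f_h(t)$ be the minimum cost of the first $h$ stops subject to $s_h=t$. Then $f_0(0)=0$, $f_0(t)=+\infty$ for $t\ne0$, and

$$f_h=p_h+g_h,\qquad g_h(t)=\min_x\{f_{h-1}(x)+q_h(t-x)\}. \tag{3}$$

The optimal value is $\min_t f_N(t)$. For completeness, Sections 3.1 and 3.2 recover the two results of [6] on general traveling time costs by standard arguments. Section 3.3 proves the main result and does not depend on them.

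### 3.1. NP-hardness

**Theorem 3.1** ([6]). *OSTP is NP-hard if the functions $q_h$ may be non-convex.*

**Proof.** Take an instance $w_1,\dots,w_N,W$ of the NP-complete subset sum problem [4]. For $t\ge0$, let $q_h(t)=\min\{t,|t-w_h|\}$, $p_N(t)=|t-W|$, and $p_h(t)=0$ for $h<N$. A solution has cost 0 exactly when each traveling time is 0 or $w_h$ and their sum is $W$. □

### 3.2. Pseudo-polynomial time algorithm

**Theorem 3.2** ([6]). *If all breakpoints are integers, OSTP is solvable in pseudo-polynomial time.*

**Proof.** We round with a common random threshold (cf. [1]). In an optimal solution of finite cost, replace every $s_h$ by $\lfloor s_h+\rho\rfloor$, with $\rho$ uniform in $[0,1)$. Each start time or traveling time $d$ becomes $\lfloor d\rfloor$ or $\lceil d\rceil$, with mean $d$. If $d$ is not an integer, its cost function is linear between these two points, and at them it does not exceed its one-sided limits. Hence the expected cost does not increase, and an integer optimal solution exists. Evaluating (3) on integers takes $O(N^2B^2)$ time. □

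### 3.3. Polynomial time algorithm for convex traveling time cost functions

From now on, every $q_h$ is convex. It is then continuous on a compact interval and $+\infty$ elsewhere.

#### 3.3.1. Representation of $f_h$

We first make the functions $p_h$ finite. For each of the $2N$ cost functions, take the supremum of its finite values on $[0,NB]$, and let $M$ exceed the sum of these suprema. Replace the value $+\infty$ by $M$ in every $p_h$. A solution of finite cost keeps its cost, which is less than $M$, and every other solution costs at least $M$. We apply (3) to this modified instance, while $\delta$ and $\widehat\delta$ still refer to the input.

The new $p_h$ is lower semicontinuous at every point of $[0,NB]$. Call one of its breakpoints *convex* if $p_h$ is continuous there and its slope does not decrease. Any other breakpoint is an end of a convex interval of the original $p_h$, so there are at most $2\widehat\delta(p_h)$ of them.

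A *path* is a finite polygonal curve that never moves to the left. It may be a single point. Vertical edges are allowed, and have slope $+\infty$ if directed upward and $-\infty$ if directed downward. A path $F$ *represents* the function

$$t\mapsto\min\{z\mid (t,z)\in F\},$$

where $\min\emptyset=+\infty$. A *descent* is a vertex at which the slope decreases, and the descents divide $F$ into *runs*. Let $|F|$ be the number of edges and $\kappa(F)\ge1$ the number of runs.

The graph $Q_h$ of $q_h$ is a path without descents or vertical edges. If $F$ represents $f_{h-1}$, then $g_h(t)$ is the lowest height at abscissa $t$ in the set

$$F+Q_h=\{X+Y\mid X\in F,\ Y\in Q_h\}.$$

#### 3.3.2. Computation of $g_h$

Let $F$ be any path, and let $Q$ be the graph of a continuous convex piecewise linear function $q$ on $[\alpha,\beta]$. We move a cursor $X$ on $F$ and a cursor $Y$ on $Q$, and maintain a path $G$ that ends at $X+Y$. The edges of $G$ are kept in a stack.

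Let $a$ be the slope of $F$ just after $X$, with $a=+\infty$ at the end of $F$. Let $b^-\le b^+$ be the slopes of $Q$ just before and just after $Y$, with $b^-=-\infty$ at the start of $Q$ and $b^+=+\infty$ at its end.

**Merge-Paths**

*Input:* Paths $F$ and $Q$ as above.

*Output:* A path $G$.

*Step 1:* Place $X$ and $Y$ at the starts of their paths, and let $G$ be the point $X+Y$.

*Step 2:* If both cursors are at the ends of their paths, halt. Otherwise make the applicable move below and repeat Step 2.

- **(A)** If $a>b^+$, advance $Y$ to the next vertex and append its displacement to $G$.
- **(B)** If $b^-\le a\le b^+$, advance $X$ to the next vertex and append its displacement to $G$.
- **(C)** If $a<b^-$, slide $X$ forward, and slide $Y$ and the end of $G$ backward, so that $G$ keeps ending at $X+Y$. Stop as soon as one of the three arrives at a vertex.

Precisely, move (C) is as follows. Let $u$ be the last edge vector of $G$, let $v$ be the vector from $X$ to the next vertex, and put $\ell(\xi,\eta)=\eta-b^-\xi$. For $\theta$ increasing from 0, set

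$$\lambda=-\theta\,\ell(v),\qquad \mu=\theta\,\ell(u),\qquad w=\lambda u+\mu v. \tag{4}$$

Then $X$ moves by $\mu v$, $Y$ by $-w$, and the end of $G$ by $-\lambda u$.

For example, let $F$ have vertices $(0,0),(2,2),(4,0)$, and let $Q$ have vertices $(0,0),(1,0)$. Moves (A) and (B) lead $G$ through $(1,0)$ to $(3,2)$. Move (C) draws its end back to $(2.5,1.5)$ and returns $Y$ to the start. Moves (B) and (A) then add $(4,0)$ and $(5,0)$.

**Theorem 3.3.** *Let $L=|F|+\kappa(F)|Q|$. Merge-Paths halts after at most $3L$ moves. Its output satisfies $|G|\le L$ and $\kappa(G)\le\kappa(F)$, and has the same lowest point as $F+Q$ on every vertical line.*

**Proof.** *The moves are well defined.* Let $x$ and $y$ be the abscissas of $X$ and $Y$. Let $q^-$ be the left derivative of $q$, taken to be $-\infty$ on $(-\infty,\alpha]$. It is non-decreasing, and $q^-(y)=b^-$. We maintain the invariant

$$\text{the slope of $G$ just before any of its points $(t,z)$ is at least } q^-(t-x). \tag{5}$$

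An edge just appended by (A) or (B) has slope at least the current $b^-$, and $t-x\le y$ on it, so it satisfies (5). Older points continue to satisfy (5), since $x$ never decreases.

When (C) applies, we have $y>\alpha$, so $G$ ends to the right of its start and $u$ exists. By (5) and $a<b^-$, we have $\ell(u)\ge0>\ell(v)$. Thus (4) gives $\lambda>0$, $\mu\ge0$ and $\ell(w)=0$ for $\theta>0$. Hence $w$ is a non-negative multiple of $(1,b^-)$, and $Y$ stays on $Q$. The move stops at the latest when $\lambda=1$.

*Counting.* Divide the execution into $\kappa(F)$ phases, according to the run that contains the edge just after $X$. Moves made with $X$ at the end of $F$ belong to the last phase. Within a phase, $a$ does not decrease. Moves (A) and (B) therefore leave $b^-\le a$, and cannot be followed by (C) in the same phase. So **in each phase, all moves (C) come first.**

Consequently, in each phase $Y$ goes backward and then forward, and arrives at a vertex at most $|Q|$ times in each direction. In total there are at most $\kappa(F)|Q|$ moves (A) and $|F|$ moves (B), so at most $L$ edges are ever appended. A move (C) either brings a cursor to a new vertex, which happens at most $L$ times, or deletes an edge of $G$. This gives at most $3L$ moves.

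An appended edge has slope $\min\{a,b^+\}$, and these slopes do not decrease within a phase. Since (C) only shortens $G$, the edges surviving from one phase form a path without descents. Hence $\kappa(G)\le\kappa(F)$.

*Correctness.* Let the *tail* be the part of $Q$ after $Y$, translated by $X$. Let $H$ be the path $G$ followed by the tail, and let $U$ be the set of points on or vertically above a point of $H$. We make two observations.

(i) *We always have $X+Q\subseteq U$.* The part of $X+Q$ after $X+Y$ is the tail itself. For $x+\alpha\le t\le x+y$, take the last point of $G$ with abscissa $t$. By (5), $G$ rises by at least $q(y)-q(t-x)$ from this point to $X+Y$. The point therefore lies on or below $X+Q$.

(ii) *The set $U$ never shrinks.* Move (A) leaves $H$ unchanged.

Move (B) inserts a vector of slope $a$ in front of the tail, all of whose slopes are at least $a$. This can only enlarge $U$. Indeed, for finite $a$, subtract $at$ from all heights; the insertion then delays a non-decreasing function, holding it at its initial value meanwhile. For $a=-\infty$ the tail is lowered, and for $a=+\infty$ the tail has no edge.

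Move (C) amounts to the same kind of insertion, of the vector $\mu v$, followed by replacing the consecutive vectors $\lambda u,\mu v$ with their sum $w$. Since $\ell(\lambda u)\ge0=\ell(w)$, the corner that is cut off lies on or above the new segment. This proves (ii).

Both observations remain valid if a move is split into two shorter ones. Since $X$ passes through every point of $F$, they show that $F+Q$ is contained in the final $U$. At that time $H=G$, so $F+Q$ lies on or above $G$. Conversely, every point of $G$ was traced by $X+Y$, so $G\subseteq F+Q$. The lowest points therefore agree. □

#### 3.3.3. Addition of $p_h$

Let $G$ represent $g_h$. Its abscissas lie in $[0,NB]$. For each breakpoint $c$ of $p_h$ in the range of $G$, cut $G$ at a lowest point with abscissa $c$. The resulting parts, some possibly single points, correspond to consecutive open intervals on which $p_h$ is linear. Add the corresponding linear function to the heights of each part. This preserves the order of slopes within the part.

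Rejoin the parts at each $c$ by at most two vertical edges, passing through $(c,\,g_h(c)+p_h(c))$. By lower semicontinuity of $p_h$, no point of the new path at abscissa $c$ is lower than this one. The new path $F_h$ therefore represents $f_h$. It is obtained by one scan, in $O(|G|+\delta(p_h))$ time.

Each cut adds at most three edges and at most three descents. At a convex breakpoint, no vertical edge is needed and no new descent arises. Thus

$$|F_h|\le|G|+3\delta(p_h),\qquad \kappa(F_h)\le\kappa(G)+6\widehat\delta(p_h). \tag{6}$$

#### 3.3.4. Time complexity for the dynamic programming

We now obtain the main result of [6].

**Theorem 3.4.** *Under the assumptions of Section 2, suppose that every $q_h$ is convex. Then, in $O(N\Delta)$ time, we can find optimal start times or determine that no solution has finite cost. Each stage of the dynamic programming takes $O(\Delta)$ time.*

**Proof.** The modifications using $B$ and $M$ take linear time. Let $F_0$ be the point $(0,0)$. For $h=1,\dots,N$, apply Merge-Paths to $F_{h-1}$ and $Q_h$, and add $p_h$ to obtain $F_h$. Theorem 3.3 and (6) give

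$$\kappa(F_h)\le\kappa(F_{h-1})+6\widehat\delta(p_h),\qquad |F_h|\le|F_{h-1}|+\kappa(F_{h-1})\,\delta(q_h)+3\delta(p_h).$$

Summing, we have $\kappa(F_h)\le1+6\widehat\Delta_p$, and then

$$|F_h|\le3\Delta_p+(1+6\widehat\Delta_p)\Delta_q=O(\Delta).$$

Each move takes constant time, so each stage takes $O(\Delta)$ time.

Take a lowest vertex of $F_N$. If its height is at least $M$, the original instance has no solution of finite cost. Otherwise let $s_N$ be its abscissa. For $h=N,\dots,2$, let $s_{h-1}$ be the abscissa of a point $(x,z)\in F_{h-1}$ that minimizes $z+q_h(s_h-x)$. It suffices to examine the vertices of $F_{h-1}$ and the points at which $s_h-x$ is a breakpoint of $q_h$. Scanning the two sorted lists together takes $O(\Delta)$ time for each $h$. By (3), the resulting start times are optimal. □

## 4. Conclusion

We gave a short proof of the $O(N\Delta)$ bound of Hashimoto et al. for OSTP with convex traveling time costs, under their assumptions on the cost functions. One backward move extends the merging of slopes to the case in which only one of the two functions is convex. Since backward moves occur only at the beginning of a run, the convolution does not increase the number of runs, and this keeps the dynamic programming polynomial.
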